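# Compressive Off-the-Grid Recovery with Kinked Features, and Exact Recovery of Separated ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poon, Keriven and Peyré showed that the Beurling LASSO recovers $s$ separated spikes from a number of random features nearly linear in $s$, provided that the features have bounded, Lipschitz Hessians. This excludes ReLU regression, one of the problems that motivate their theorem. We extend the theorem, replacing smoothness by moment bounds and a sign condition on the kinks. We then treat bias-free ReLU networks with Gaussian inputs, $s$ neurons in dimension $d$, and arbitrary signs. If each neuron is at constant distance from the span of any $\log s$ others, total variation minimization recovers the network exactly from $sd\sqrt{\min(s,d)}$ samples, up to logarithmic factors. For random neurons and signs, with $s$ and $d$ above a logarithmic level, this many samples are also necessary up to logarithmic factors, although the network has only $sd$ parameters.

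## 1. Introduction

### 1.1 The recovery problem

Let $\mu_0=\sum_{j=1}^s a_j\delta_{x_j}$ be a real measure on a compact space $\mathcal X$, and let $\sigma_j=\operatorname{sign}(a_j)$. Given continuous features $\varphi_\omega$ and i.i.d. parameters $\omega_1,\dots,\omega_m\sim\Lambda$, set
$$\Phi\mu=m^{-1/2}\Big(\int\varphi_{\omega_k}\,d\mu\Big)_{k=1}^m .$$
The Beurling LASSO (BLASSO) minimizes $\frac1{2\lambda}\|\Phi\mu-y\|^2+|\mu|(\mathcal X)$. Its noiseless version is
$$\min\{|\mu|(\mathcal X)\ ;\ \Phi\mu=\Phi\mu_0\}.\tag{$\mathcal P_0$}$$

Fourier sampling and the sketching of mixtures lead to smooth features. Regression with one hidden layer (Bach, 2017) does not. There $\mathcal X=S^{d-1}$, $\varphi_\omega(x)=\langle\omega,x\rangle_+$, and $(\mathcal P_0)$ selects the network of least norm, and of any width, that fits the training data.

### 1.2 Previous works

The BLASSO is due to De Castro and Gamboa (2012) and Bredies and Pikkarainen (2013). Candès and Fernandez-Granda (2014) proved recovery of separated spikes from Fourier data. Tang et al. (2013) subsampled these data, assuming random signs.

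The closest result to ours is the main theorem of Poon, Keriven and Peyré (2018), cited below as PKP. It gives a nondegenerate certificate for arbitrary signs from $s\cdot\mathrm{poly}(d)$ measurements, up to logarithms. It requires uniform bounds on $\nabla^2\varphi_\omega$ and on its Lipschitz constant. The later version (Poon et al., 2023) allows random bounds but still needs these derivatives.

For ReLU features, Akiyama and Suzuki (2021) obtain recovery from polynomially many samples, for $s\le d$ orthonormal neurons with positive weights. Wang et al. (2022) give isometry conditions for exact recovery, and sharp results for a planted linear model. Zhou and Ge (2024) build a certificate for separated neurons in the limit $m=\infty$, from high-degree Hermite components. Del Grande et al. (2026) also study shallow networks through dual certificates. We know of no earlier matching bounds in $s$ and $d$.

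### 1.3 Contributions

- Theorem 1 is a sampling theorem whose hypotheses involve no derivative of the features. The smooth setting of PKP is a special case.
- Theorem 2 verifies these hypotheses for ReLU features with Gaussian inputs. When groups of about $\log s$ neurons are separated, it gives the rate $sd\sqrt{\min(s,d)}\le sd^{3/2}$, up to logarithms.
- Theorem 3 shows that $(\mathcal P_0)$ fails below this rate for random neurons and signs, up to logarithms, when $s$ and $d$ are not too small.

## 2. Dual certificates

For functions $q,f$ of $\omega$ and for $p\in\mathbb C^m$, write
$$\langle q,f\rangle_\Lambda=\mathbb E\operatorname{Re}(qf),\qquad \langle p,f\rangle_m=m^{-1/2}\operatorname{Re}\sum_kp_kf(\omega_k).$$
The elements of $\operatorname{Im}\Phi^*$ are the functions $\eta(x)=\langle p,\varphi_\cdot(x)\rangle_m$. Such a function is a *certificate* if $|\eta|\le1$ and $\eta(x_j)=\sigma_j$ for all $j$.

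By duality, $\mu_0$ solves $(\mathcal P_0)$ if and only if a certificate exists. Every solution is then carried by $\{|\eta|=1\}$.

A certificate is *nondegenerate* if $1-|\eta|$ grows at least quadratically near the spikes and is bounded below elsewhere. This gives stability. Indeed, if $\|y-\Phi\mu_0\|\le\delta$, the argument of Burger and Osher (2004) shows that each BLASSO solution satisfies
$$\int(1-|\eta|)\,d|\hat\mu|\le\frac{(\delta+\lambda\|p\|)^2}{2\lambda}.\tag{1}$$

Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line.

## 3. Main results

### 3.1 Admissible features

Partition $\mathcal X$ into cells $\mathcal X_j\ni x_j$. For $x\in\mathcal X_j$, consider a decomposition
$$\varphi_\omega(x)=T(x)^\top\gamma_j(\omega)+w(x)f_x(\omega)+\kappa_x(\omega),\tag{2}$$
with $T(x)\in\mathbb R^D$, $\gamma_j(\omega)\in\mathbb C^D$, $w\ge0$, $w(x_j)=0$ and $\kappa_{x_j}=0$. The three terms play the roles of a Taylor polynomial, a remainder and a kink.

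Let $\gamma=(\gamma_j)_j$, possibly with one extra block $\gamma_0$ that encodes side constraints. For a real block vector $v$, put $\|v\|_\infty=\max_j\|v_j\|$. Let $\mathcal F$ consist of all the functions $\varphi_\cdot(x)$, $f_x$ and $e^\top\gamma_j$, where $e$ is a real unit vector.

**Definition.** The features are *admissible* for $\mu_0$, with constants $\varepsilon\in(0,1]$ and $B,Q,V,H\ge1$, if there are a block vector $u$, a function $q_\star$, and a measurable family of functions $(q_v)_{\|v\|_\infty=1}$ with the following properties.

**(A1) Limit certificate.** We have $T(x_j)^\top u_j=\sigma_j$ and $\|\langle q_\star,\gamma\rangle_\Lambda-u\|_\infty\le\varepsilon/(64B)$. For $x\in\mathcal X_j$,
$$\sigma_j\big(T(x)^\top u_j+w(x)\langle q_\star,f_x\rangle_\Lambda\big)\le1-w(x),\qquad \sigma_j\langle q_\star,\varphi_\cdot(x)\rangle_\Lambda\ge-1+\varepsilon,$$
and $\sigma_j\operatorname{Re}(q_\star\kappa_x)\le0$ pointwise.

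**(A2) Correctors.** We have $\|\langle q_v,\gamma\rangle_\Lambda-v\|_\infty\le1/8$, $|\langle q_v,f\rangle_\Lambda|\le B$ for all $f\in\mathcal F$, and $q_v\kappa_x=0$ for all $x$.

**(A3) Moments and entropy.** Each $q\in\{q_\star,q_v\}$ vanishes outside a common set $\Omega_0$, is bounded by $Q$, and satisfies
$$\mathbb E|qf|^k\le k!\,V^{k-1}\qquad(f\in\mathcal F,\ k\ge2).$$
For the supremum norm on $\Omega_0$, the class $\mathcal F$ contains an $\varepsilon/(16Q)$-net with at most $\exp(H)$ elements.

The kink $\kappa_x$ is subject only to conditions of sign and support. Some condition on it is unavoidable. For example, take piecewise affine features on an interval, with continuously distributed knots. Almost surely every element of $\operatorname{Im}\Phi^*$ is affine near an interior spike, so no certificate is nondegenerate, whatever $m$ is.

### 3.2 The sampled problem

**Theorem 1.** *Assume that the features are admissible. Let $n=(s+1)D$ and $\rho\in(0,1)$, and suppose that*
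$$m\ge C\,(B/\varepsilon)^2\,V\,\big[H+\log(n)\,(D+\log(n/\rho))\big].\tag{3}$$
*Then, with probability at least $1-\rho$, there is $p$ with $\|p\|\le CQ$ and $\langle p,\gamma\rangle_m=u$, such that $\eta(x)=\langle p,\varphi_\cdot(x)\rangle_m$ satisfies*
$$\eta(x_j)=\sigma_j,\qquad -1+\varepsilon/2\le\sigma_j\eta(x)\le1-w(x)/2\quad(x\in\mathcal X_j).$$
*Moreover, no nonzero real block vector $z$ satisfies $z^\top\gamma(\omega_k)=0$ for all $k$.*

### 3.3 Examples

**Smooth features.** Assume the hypotheses of PKP, with a limit certificate of parameters $\bar C_0,\bar C_2$. In this paragraph only, constants depend on $d$ and on the constants in those hypotheses. Take $\kappa=0$, $\varepsilon=\bar C_0$, $\gamma_j=(\varphi_\omega(x_j),\nabla\varphi_\omega(x_j))$ and $u_j=(\sigma_j,0)$.

- Near $x_j$, take $T(x)=(1,x-x_j)$ and $w(x)=\bar C_2\|x-x_j\|^2/2$.
- In the far region, take $T=0$ and $w=\bar C_0$.

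With $\Upsilon=\mathbb E\operatorname{Re}(\gamma\gamma^H)$, let $q_v=\gamma^H\Upsilon^{-1}v$ and $q_\star=q_u$. Then (A1) is the nondegeneracy of the limit certificate, and the kernel bounds of PKP give (A2) with $B=O(1)$.

The class $\mathcal F$ is uniformly bounded, and both $|q_v|$ and $\mathbb E|q_v|^2$ are $O(s)$. Hence $V=O(s)$. The Lipschitz bounds give $H=O(\log(sN))$, where $N=2+\operatorname{diam}\mathcal X$. So (3) becomes
$$m\gtrsim s\,[\log(sN)+\log(2s)\log(2s/\rho)],$$
which recovers the dependence of PKP on $s$, $N$ and $\rho$.

**ReLU regression.** Now let $\mathcal X=S^{d-1}$ with $d\ge2$, $\varphi_\omega(x)=\langle\omega,x\rangle_+$ and $\Lambda=\mathcal N(0,\mathrm{Id})$. Write $\ell=\log(2sd/\rho)$. Let $\theta(x)$ be the angle from $x$ to the nearest of the points $\pm x_j$.

For an integer $r\ge2$ and $\Delta\in(0,1]$, call the neurons *$(r,\Delta)$-separated* if each $x_j$ is at distance at least $\Delta$ from the span of any $r-1$ or fewer of the others. For $r=2$ this is ordinary separation of lines. In general it is a form of robust Kruskal rank (Bhaskara et al., 2014).

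**Theorem 2.** *Let the neurons be $(r,\Delta)$-separated, with arbitrary nonzero amplitudes. Put $K=2\ell s^{1/r}/\Delta$, and suppose that*
$$m\ge K^C\,sd\sqrt{\min(s,d)} .$$
*Then the following hold with probability at least $1-\rho$.*

1. *There is an even certificate with $|\eta(x)|\le1-c\,\theta(x)^2$ on $S^{d-1}$ and $\|p\|\le K^C\sqrt s$.*
2. *Every solution $\mu$ of $(\mathcal P_0)$ is carried by $\{\pm x_j\}$, satisfies $\mu(\{x_j,-x_j\})=a_j$, and defines the same function on $\mathbb R^d$ as $\mu_0$. If the $x_j$ are linearly independent, then $\mu=\mu_0$.*

For $r\ge\log s$ and fixed $\Delta$, the factor $K^C$ is polylogarithmic. For $r=2$, the theorem covers every separated configuration, with a bound polynomial in $s$ and nearly linear in $d$.

**Theorem 3.** *Let the $x_j$ be uniform on $S^{d-1}$ and the $\sigma_j$ uniform on $\{\pm1\}$, all independent. Suppose that $\min(s,d)\ge C\ell$ and*
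$$m\le c\,\ell^{-3/2}\,sd\sqrt{\min(s,d)} .$$
*Then, with probability at least $1-\rho$, the measure $\mu_0$ does not solve $(\mathcal P_0)$, whatever the moduli $|a_j|>0$.*

### 3.4 Remarks and outline of the proofs

**The two bounds match.** A uniform point on the sphere lies within $1/2$ of a given subspace of dimension at most $d/4$ with probability at most $\exp(-cd)$. By a union bound, if $d\ge C\ell^2$, random neurons are $(\lceil\ell\rceil+1,1/2)$-separated with probability at least $1-\rho$. If also $s\ge C\ell$, the sample complexity of $(\mathcal P_0)$ for random neurons and signs is therefore, up to powers of $\ell$,
$$s^{3/2}d\quad\text{when } s\le d,\qquad\qquad sd^{3/2}\quad\text{when } s\ge d .$$

**Other inputs and noise.** Rescaling the inputs does not change $\operatorname{Im}\Phi^*$. The statements about $(\mathcal P_0)$ thus hold for every rotation-invariant input law with no atom at $0$. For Gaussian inputs and noisy data, (1) and Theorem 2 bound $\int\theta^2\,d|\hat\mu|$.

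**Outline.** Theorem 1 is proved in Appendix A by a golfing scheme, following Gross (2011), Candès and Plan (2011) and PKP.

The main work is the construction of $q_\star$ in Appendix B. At angle $\theta$ from a neuron, the ReLU remainder has standard deviation of order $\theta^{3/2}$. For small $\theta$, this overwhelms the margin $\theta^2$ of a smooth limit certificate. We therefore give the limit certificate a cusp of order $\theta^{3/2}$, down to a scale $t$ of about $1/s$. Inputs with $|\langle\omega,x_j\rangle|\le t$ receive either a weight of favourable sign or no weight. Like Zhou and Ge (2024), we use high frequencies to decouple the neurons, but with bounded waves in place of Hermite polynomials.

For Theorem 3, proved in Appendix C, we split one neuron in two so that exactly one training output changes. This bounds every coordinate of a dual vector.

## 4. Summary

Nondegenerate certificates survive sampling for kinked features, provided that the limit certificate is sharp enough and the kinks nearest to each spike carry the right sign. For generic ReLU networks, this determines the sample complexity of exact recovery up to logarithms.

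We have not optimized the power of $K$. We also do not know whether pairwise separation alone gives a rate nearly linear in $s$ for ReLU features.

## Appendix A. Proof of Theorem 1

Let $q$ be as in (A3) and $f\in\mathcal F$. By Bernstein's inequality, an average of $m'$ samples of $\operatorname{Re}(qf)$ deviates from its mean by more than $y$ with probability at most
$$2\exp\big(-c\,m'\min(y,y^2)/V\big).\tag{4}$$
Passing from the net of (A3) to all of $\mathcal F$ adds at most $\varepsilon/8$ to the deviation. For the blocks $\gamma_j$, we use $1/2$-nets of the unit sphere, with at most $5^D$ points.

Let $J=\lceil\log_4(2n)\rceil$. Reserve one batch of $\lfloor m/4\rfloor$ samples. From the rest, form disjoint batches of sizes $m_i=\lfloor m(2^{-i}+1/J)/4\rfloor$, for $0\le i<J$. Write $\Gamma p=\langle p,\gamma\rangle_m$ and $\|p\|_{\mathcal F}=\sup_{f\in\mathcal F}|\langle p,f\rangle_m|$.

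**Step 1: approximate interpolation.** Fix $v$ with $\|v\|_\infty\le1$, independent of the batches $0,\dots,J-1$. Start from $v^0=v$. On batch $i$, set
$$p^i_k=\frac{\sqrt m}{m_i}\,\|v^i\|_\infty\;q_{v^i/\|v^i\|_\infty}(\omega_k).$$
Set $p^i_k=0$ off this batch, and $p^i=0$ if $v^i=0$. Let $v^{i+1}=v^i-\Gamma p^i$.

Condition on the earlier batches, and let $q$ be the corrector used on batch $i$. We require two events:

- the average of $\operatorname{Re}(q\gamma)$ is within $1/8$ of its mean in $\|\cdot\|_\infty$;
- the average of $\operatorname{Re}(qf)$ is within $2^i$ of its mean for every $f\in\mathcal F$.

We have $m_i\ge m/(8J)$ and $2^im_i\ge m/8$. So by (3) and (4), these events hold for all $i$ except with probability $\rho/(4n)$.

On these events, (A2) gives $\|v^i\|_\infty\le4^{-i}$. The vector $p(v)=\sum_ip^i$ then satisfies
$$\|\Gamma p(v)-v\|_\infty\le\frac1{2n},\qquad \|p(v)\|_{\mathcal F}\le\sum_i4^{-i}(B+2^i)\le4B,\qquad \|p(v)\|\le CQ.\tag{5}$$

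**Step 2: exact interpolation.** Apply Step 1 to each coordinate vector, of which there are at most $n$. Extend the results linearly to a map $U$. By (5), $\|\Gamma Uv-v\|_\infty\le\|v\|_\infty/2$ for all $v$.

Hence $U'=U(\Gamma U)^{-1}$ is a right inverse of $\Gamma$, with
$$\|U'v\|_{\mathcal F}\le8Bn\|v\|_\infty,\qquad\|U'v\|\le CQn\|v\|_\infty .$$
In particular $\Gamma$ is onto, which is the last assertion of the theorem.

Whenever (5) holds, $p'(v)=p(v)+U'(v-\Gamma p(v))$ satisfies $\Gamma p'(v)=v$, $\|p'(v)\|_{\mathcal F}\le8B$ and $\|p'(v)\|\le CQ$. By (A2), it also satisfies $\langle p'(v),\kappa_x\rangle_m=0$ for all $x$.

**Step 3: the certificate.** Set $p^\star_k=\sqrt m\,q_\star(\omega_k)/\lfloor m/4\rfloor$ on the reserved batch, and zero elsewhere. By (3), (4) and (A1), except with probability $\rho/2$,
$$\|u-\Gamma p^\star\|_\infty\le\tau:=\frac{\varepsilon}{32B},\qquad\sup_{f\in\mathcal F}|\langle p^\star,f\rangle_m-\langle q_\star,f\rangle_\Lambda|\le\frac\varepsilon4 .$$
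Apply Step 1 to $v=(u-\Gamma p^\star)/\tau$, and put $p=p^\star+\tau p'(v)$. Step 1 has been used at most $n+1$ times, so the total failure probability is at most $\rho$.

Now $\Gamma p=u$ and $\|p\|\le CQ$. For all $f\in\mathcal F$, the value $\langle p,f\rangle_m$ is within $\varepsilon/2$ of $\langle q_\star,f\rangle_\Lambda$. Finally, $\sigma_j\langle p,\kappa_x\rangle_m\le0$ for $x\in\mathcal X_j$. Together with (2) and (A1), these facts give the stated properties of $\eta$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Parameters

We may assume $r\le\ell+2$, since lowering $r$ to $\lceil\ell\rceil+1$ changes $K$ by a bounded factor. Let $L=C_\ast K$, where $C_\ast$ is a large absolute constant fixed last. The constants $C,c$ below do not depend on it. Then $r\le L$, $s\le L^r$ and $5/\Delta\le L$. Set
$$\xi_0=L^2,\qquad\beta=L^{-40},\qquad t=\frac{\beta\Delta}{s},\qquad\theta_1=\frac{t}{4L\sqrt{\min(s,d)}},\qquad\Omega_0=\{\|\omega\|\le L\sqrt d\}.$$

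Call a quantity *negligible* if it is at most $(sL)^C\exp(-cL^2)$. Since $\log s\le L$, each such quantity is below $\beta$ when $C_\ast$ is large. For example, $\mathbb P(\Omega_0^c)$ is negligible.

Write
$$g_j=\langle\omega,x_j\rangle,\qquad I_j=\mathbf 1\{|g_j|\le t\},\qquad G=\prod_j(1-I_j),\qquad\vartheta(g)=1+\max(|g|,t)^{-1/2}.$$
We call $\{I_j=1\}$ the $j$-th *slab*.

Given at most $r-1$ of the other $g_l$, the variable $g_i$ is Gaussian with variance at least $\Delta^2$. The corresponding conditional expectation $\mathbb E'$ therefore satisfies
$$\mathbb E'I_i\le\beta/s,\qquad\mathbb E'\vartheta(g_i)\le CL,\qquad\mathbb E'\vartheta(g_i)^k\le(2t^{-1/2})^k/s\quad(k\ge2).\tag{6}$$
The last bound uses $\vartheta\le2t^{-1/2}$, $\mathbb E'\vartheta^2\le C\log(1/t)/\Delta$ and $\log(1/t)\le L$.

### B.2 A bump with a cusp

Let $g,g'$ be independent standard Gaussians. Put $\alpha(\xi)=-\mathbb E[|g|\cos\xi g]$ and $S(\xi)=\mathbb E\sin(\xi|g|)$. Integration by parts on $(0,\infty)$ gives, for large $\xi$,
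$$\alpha(\xi)\asymp\xi^{-2},\qquad|\alpha'(\xi)|\le C\xi^{-3},\qquad S(\xi)\asymp\xi^{-1}.$$
Define
$$Z=\int_{\xi_0}^{1/t}\xi^{-1/2}\alpha(\xi)\,d\xi\asymp\xi_0^{-3/2},\qquad h(g)=\frac1Z\int_{\xi_0}^{1/t}\xi^{-1/2}\cos(\xi g)\,d\xi .$$
Then $h\ge0$ on $[-t,t]$. Since the partial integrals of $y^{-1/2}\cos y$ are bounded, we also have $|h|\le CL^3\vartheta$.

**Lemma 4.** *Let $b(\theta)=-\mathbb E\big[h(g)\,|g\cos\theta+g'\sin\theta|\big]$ and $\bar\theta=\max(\theta,t)$. Then $b(0)=1$, and there is an absolute constant $c_1\in(0,1/10]$ such that*
$$-1/4\le b(\theta)\le1-2c_1\theta^2\,\bar\theta^{-1/2}\qquad(0\le\theta\le\pi/2).$$

*Proof.* Conditioning on $g\cos\theta+g'\sin\theta$ gives
$$b(\theta)=\frac1Z\int_{\xi_0}^{1/t}\xi^{-1/2}b_\xi(\theta)\,d\xi,\qquad b_\xi(\theta)=\exp(-\xi^2\sin^2\theta/2)\,\alpha(\xi\cos\theta).$$
In particular $b(0)=1$.

For $\theta\le\pi/6$, we have $|\log\alpha(\xi\cos\theta)-\log\alpha(\xi)|\le C\theta^2$. Hence $0\le b_\xi(\theta)\le\alpha(\xi)\exp(-\xi^2\theta^2/4)$. For $\theta\ge\pi/6$, we have $|b_\xi(\theta)|\le\exp(-\xi^2/8)$. These estimates prove the lower bound on $b$. They also give
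$$\alpha(\xi)-b_\xi(\theta)\ge c\min(\theta^2,\xi^{-2}).$$

If $\bar\theta\le1/(2\xi_0)$, integrate this inequality over $[1/(2\bar\theta),1/\bar\theta]$ to get $1-b(\theta)\ge c\theta^2\bar\theta^{-1/2}$. Otherwise, integrate it over $[\xi_0,2\xi_0]$ to get $1-b(\theta)\ge c$. ∎

### B.3 The decomposition

We apply Theorem 1 to the features $|\langle\omega,x\rangle|$ on projective space, with the Voronoi cells $\mathcal X_j$ of the lines $\mathbb Rx_j$. Take
$$\gamma_0=\omega,\quad u_0=0,\qquad\gamma_j=\operatorname{sign}(g_j)\,\omega,\quad u_j=\sigma_jx_j .$$

Represent a point of $\mathcal X_j$ as $x=x_j\cos\theta+e\sin\theta$, with a unit vector $e\perp x_j$ and $\theta\le\pi/2$. Put $g'=\langle\omega,e\rangle$, $T(x)=x$ and $R_x=|\langle\omega,x\rangle|-x^\top\gamma_j$. The remainder $R_x$ is nonzero only if $g_j$ and $\langle\omega,x\rangle$ have opposite signs. Therefore
$$0\le R_x\le2\theta|g'|\,\mathbf 1\{|g_j|\le|g'|\tan\theta\},\qquad\mathbb ER_x^k\le k!\,C^k\theta^{k+1}\quad(k\ge1).\tag{7}$$

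We complete (2) as follows, with $f_{x_j}=0$.

- If $\theta\ge\theta_1$, take $w=c_1\theta^2\bar\theta^{-1/2}$, $f_x=R_x/w$ and $\kappa_x=0$.
- If $\theta<\theta_1$, take $w=c_1\theta^2$, $f_x=(1-I_j)R_x/w$ and $\kappa_x=I_jR_x$.

In both cases $w\ge c\theta^2$. In the second case, $f_x\ne0$ forces $t<2\theta|g'|$. Hence
$$0\le f_x\le Ct^{-1}g'^2\,\mathbf 1\big\{|g'|>2L\sqrt{\min(s,d)}\big\}\qquad(\theta<\theta_1).\tag{8}$$

For $j\ge1$, let $\mathcal F_j$ be the part of $\mathcal F$ that comes from $\gamma_j$ and from the points of $\mathcal X_j$. Each $f\in\mathcal F_j$ is even in $\omega$. It depends only on $g_j$ and on one orthogonal coordinate $g'$. It satisfies $\mathbb E|f|\le C$ and $\|f\|_{L^2}\le(sL)^C$.

Moreover, the truncation $f^\circ=f\,\mathbf 1\{|g_j|,|g'|\le L\}$ has an envelope $|f^\circ|\le\psi(g_j)$ with
$$\mathbb E[\vartheta(g_j)\psi(g_j)]\le CL^2,\qquad\mathbb E[I_j\psi(g_j)]\le CL^2\sqrt t.\tag{9}$$
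To see this, consider three cases.

- For $f_x$ with $\theta_1\le\theta\le\pi/4$, take $\psi(g)=(2\theta L/w)\mathbf 1\{|g|\le2\theta L\}$. Then use $\mathbb E[\vartheta(g)\mathbf 1\{|g|\le2\theta L\}]\le C\theta L\bar\theta^{-1/2}$ and $\mathbb P(|g|\le y)\le y$.
- For $f_x$ with $\theta<\theta_1$, take $\psi=0$, by (8).
- For all other $f$, take $\psi=CL$.

### B.4 Decoupling the neurons

Let $M=CL^4t^{-1/2}$. A *packet at $x_i$* is a function $h_i(\omega)=\int\cos\langle\omega,z\rangle\,d\pi(z)$ such that:

- the signed measure $\pi$ has total variation at most $M$;
- $\pi$ is carried by $\{\xi x_i+e\ ;\ \xi\ge\xi_0,\ \|e\|\le1\}$;
- $|h_i|\le CL^4\vartheta(g_i)$.

Suppose that $F$ depends only on the projection of $\omega$ onto a subspace $W$, and that $\operatorname{dist}(x_i,W)\ge\Delta/4$. Integrating over $W^\perp$ gives
$$|\mathbb E\,h_iF|\le M\exp\big(-(\xi_0\Delta/4-1)^2/2\big)\,\mathbb E|F|.\tag{10}$$
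The prefactor is negligible, because $\xi_0\Delta\ge C_\ast L$.

Given one packet at each neuron, put
$$P=\sum_ih_i,\qquad P^\sharp=\sum_ih_i\prod_{l\ne i}(1-I_l).$$
Outside all slabs, $P^\sharp=P$. On the $j$-th slab, $P^\sharp$ equals $h_j$ or $0$.

**Lemma 5.** *With $r'=2\lfloor r/2\rfloor$, we have $\|P\|_{L^{r'}}\le CrM$.*

*Proof.* Expand $\mathbb EP^{r'}$ as a sum over $r'$-tuples of indices.

Suppose that some index occurs exactly once in a tuple. By separation, the product is then a superposition of waves whose frequencies have norm at least $\xi_0\Delta-r$. Such tuples contribute at most $(sM)^{r}\exp(-(\xi_0\Delta-r)^2/2)$ in total. This is at most $1$, because $r\log(sM)\le L^2$.

Group the other tuples by the partition that they induce on the $r'$ positions. There are at most $r^{r'}$ partitions, and all their blocks have size at least two. Integrating out the distinct indices one at a time with (6), each partition contributes at most $(CM)^{r'}$. ∎

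**Lemma 6.** *There is an absolute constant $a$ with the following property. Let $Q_0=L^aM$ and $\chi=\mathbf 1\{|P|\le Q_0\}\mathbf 1_{\Omega_0}$. Then*
$$|\mathbb E[\chi P^\sharp f]-\mathbb E[h_jf]|\le L^{-6}\qquad(f\in\mathcal F_j,\ 1\le j\le s).$$
*If $|h_i|\le CL^4$ for all $i$, the same holds with $GP$ in place of $P^\sharp$.*

*Proof.* **Step 1: removing $\chi$.** Lemma 5 and Markov's inequality give $\mathbb P(|P|>Q_0)\le L^{-(a-2)r/2}$. Both $|P^\sharp|$ and $|GP|$ are at most $sM$, and $sM\|f\|_{L^2}\le L^{Cr}$. By Cauchy–Schwarz, dropping $\chi$ costs at most $2\beta$ when $a$ is large.

**Step 2: the other packets.** We claim that $\mathbb E[h_if]$ is negligible for $i\ne j$.

For $f=|\langle\omega,x\rangle|$ with $x\in\mathcal X_j$, we have $\operatorname{dist}(x_i,\mathbb Rx)\ge\Delta/2$, so (10) applies.

For $f=e^\top\gamma_j$, let $z$ be a frequency of $h_i$, and let $z^\perp$ be its component orthogonal to $x_j$. Then $\|z^\perp\|\ge\xi_0\Delta-1$, and
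$$\big\|\mathbb E[\cos\langle\omega,z\rangle\,\omega\mid g_j]\big\|\le(|g_j|+\|z^\perp\|)\exp(-\|z^\perp\|^2/2).$$

For $\theta\ge\theta_1$, the function $f_x$ is a combination of these two types with coefficients at most $(sL)^C$. For $\theta<\theta_1$, use (8). This proves the claim, so $\mathbb E[Pf]-\mathbb E[h_jf]$ is negligible.

**Step 3: removing the slabs.** It remains to bound $\mathbb E[(P^\sharp-P)f]$. We may replace $f$ by $f^\circ$ at negligible cost. By (6) and (9), the term $i=j$ contributes at most
$$\sum_{l\ne j}\mathbb E[|h_j|I_l\psi]\le CL^6\beta .$$

For $i\ne j$, write $I_A=\prod_{l\in A}I_l$, where $A$ ranges over the sets that avoid $i$ and $j$. The Bonferroni inequalities give
$$\prod_{l\ne i}(1-I_l)-1=-I_j+(1-I_j)\sum_{1\le|A|\le r-2}(-1)^{|A|}I_A+E_i,\qquad|E_i|\le\sum_{|A|=r-1}I_A .$$
By (6) and (9), the terms $E_i$ contribute in total at most
$$CsM\beta^{r-1}L^2\le CL^7L^{3r/2}\beta^{r-3/2}\le CL^{10}\sqrt\beta .$$

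We group the remaining terms by $A$, assigning the term $-I_j$ to $A=\emptyset$. Let $W_A$ be spanned by the two directions on which $f$ depends and by the $x_l$ with $l\in A$. By (10) and (6), the indices $i$ with $\operatorname{dist}(x_i,W_A)\ge\Delta/4$ contribute a negligible total, even after summing over $A$.

The other neurons project to $\Delta/2$-separated points in the unit ball of $W_A$. There are thus at most $(5/\Delta)^{|A|+2}\le L^{|A|+2}$ of them. For these we use $|h_if^\circ|\le CL^4\vartheta(g_i)\psi(g_j)$. At most $r$ of the variables $g_l$ then appear, so (6) and (9) apply.

- The set $A=\emptyset$ contributes at most $CL^9\sqrt t$.
- The sets with $|A|=k\ge1$ contribute at most $CL^9(L\beta)^k$ in total.

Since $t\le\beta$, the sum of all the errors is at most $CL^{10}\sqrt\beta=CL^{-10}$.

Finally, for packets bounded by $CL^4$, we have $|P^\sharp-GP|\le CL^4\sum_iI_i$. By (6) and (9), this adds at most $CL^6(\beta+\sqrt t)$. ∎

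### B.5 Admissibility

We take $\varepsilon=1/2$, $B=CL^4$ and $Q=2Q_0$.

**Condition (A1).** Use the packets $h_i=-\sigma_ih(g_i)$, and let $q_\star=\chi P^\sharp$. This function is even and bounded by $Q_0$. On the $j$-th slab we have $\sigma_jq_\star\le0$, which is the sign condition.

By evenness, $\mathbb E[q_\star\gamma_0]=0$. By symmetry and $b(0)=1$, we have $\mathbb E[h_j\gamma_j]=u_j$. Lemma 6 now gives
$$\|\mathbb E[q_\star\gamma]-u\|_\infty\le L^{-6}\le\varepsilon/(64B),\qquad\sigma_j\mathbb E[q_\star|\langle\omega,x\rangle|]\ge b(\theta)-L^{-6}\ge-1/2 .$$

For $\theta\ge\theta_1$, we have $\sigma_j\mathbb E[h_jR_x]=b(\theta)-\cos\theta$. Lemmas 4 and 6 then give
$$\cos\theta+w\,\sigma_j\mathbb E[q_\star f_x]\le b(\theta)+L^{-6}w\le1-w .$$
For $\theta<\theta_1$, the mean $\mathbb E[q_\star f_x]$ is negligible by (8). The left side is then at most $\cos\theta+w\le1-w$.

**Condition (A2).** Given $v$, write $v_i=y_ix_i+y_i'e_i$ for $i\ge1$, with a unit vector $e_i\perp x_i$. Set
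$$h_i=-\frac{y_i}{\alpha(\xi_0)}\cos(\xi_0g_i)+\frac{y_i'\exp(1/2)}{S(\xi_0)}\sin(\xi_0g_i)\sin\langle\omega,e_i\rangle .$$
These are packets bounded by $CL^4$, and $\mathbb E[h_i\gamma_i]=v_i$. With $P$ and $\chi$ built from them, define
$$q_v=\chi GP+G\,\mathbf 1_{\Omega_0}\,\langle v_0,\omega\rangle\,\mathbf 1\{|\langle v_0,\omega\rangle|\le L\}.$$
This function is bounded by $Q$ and vanishes on every slab, so $q_v\kappa_x=0$.

Its first term is even and its second is odd. Hence only the first acts on $\mathcal F_j$. Lemma 6 gives $\|\mathbb E[q_v\gamma_j]-v_j\|\le L^{-6}$ and $|\mathbb E[q_vf]|\le B$ for $f\in\mathcal F_j$.

Only the second term acts on $\gamma_0$. Its indicators remove a set of probability at most $2\beta$. By Cauchy–Schwarz, $\|\mathbb E[q_v\gamma_0]-v_0\|\le C\sqrt\beta$.

**Condition (A3).** We show that $V=L^Cs\sqrt{\min(s,d)}$ works, using $|q|\le Q\le L^Ct^{-1/2}$.

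- For $f=e^\top\gamma_j$ or $f=|\langle\omega,x\rangle|$, we have $\mathbb E|qf|^k\le k!(CQ)^k$, and $(CQ)^2\le V$.
- For $\theta\ge\theta_1$, (7) gives $\mathbb E|qf_x|^k\le k!\,\theta y^k$ with $y=L^C(\bar\theta/t)^{1/2}/\theta$. Both $y$ and $\theta y^2$ are at most $L^C/\min(\theta,t)\le L^C/\theta_1\le V$.
- For $\theta<\theta_1$ and $d\le s$, the function $f_x$ vanishes on $\Omega_0$, by (8).
- For $\theta<\theta_1$ and $s<d$, (8) gives $\mathbb E|qf_x|^k\le k!(CQ/t)^k\exp(-L^2)\le k!(CQ/t)^{k-1}$. Here $CQ/t\le L^Cs^{3/2}\le V$.

For the entropy, note that $f_x$ vanishes on $\Omega_0$ when $\theta<t/(2L\sqrt d)$. The rest of $\mathcal F$ consists of $O(s)$ families indexed by subsets of the sphere. Each family is $(sdL)^C$-Lipschitz in its index, for the supremum norm on $\Omega_0$. Hence $H\le Cd\log(sdL)\le CdL$.

### B.6 Conclusion

With these constants, (3) holds as soon as $m\ge L^Csd\sqrt{\min(s,d)}$. Since $K\ge2$, a fixed power of $L$ is bounded by a fixed power of $K$.

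Theorem 1 gives a real vector $p$ with $\|p\|\le L^C\sqrt s$ and $\sum_kp_k\omega_k=0$. The last identity shows that
$$\eta(x)=m^{-1/2}\sum_kp_k|\langle\omega_k,x\rangle|=m^{-1/2}\sum_k2p_k\langle\omega_k,x\rangle_+ .$$
So $\eta$ belongs to $\operatorname{Im}\Phi^*$ for the ReLU features. On $\mathcal X_j$ it satisfies $-3/4\le\sigma_j\eta\le1-c\theta^2$. This proves part 1.

Every solution $\mu$ is therefore carried by $\{\pm x_j\}$. Let $a_j^\pm$ be its masses. Twice the difference between the networks defined by $\mu$ and $\mu_0$ is
$$\sum_j(a_j^++a_j^--a_j)\,x_j^\top\gamma_j+\Big(\sum_j(a_j^+-a_j^--a_j)x_j\Big)^{\!\top}\gamma_0 .$$
This function vanishes at every sample. By the last assertion of Theorem 1, all its coefficient blocks vanish. Thus the networks coincide, $a_j^++a_j^-=a_j$, and $\sum_ja_j^-x_j=0$. Part 2 follows. ∎

## Appendix C. Proof of Theorem 3

In this appendix, let $t=C_1\ell/s$ and $\tau=C_2t\sqrt{\ell/d}$, with large absolute constants $C_1,C_2$. For suitable constants in the theorem, we have $t\le1$, $m\tau\le d/100$ and $m\le(sd)^2$.

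We use $O(sm^2)$ events, each of which fails with probability at most $\exp(-10\ell)$. They all hold together with probability at least $1-\rho$.

**Step 1: the neurons seen from one input.** For each $k$, we have $\|\omega_k\|\le2\sqrt d$. Given such an $\omega_k$, each neuron has a prescribed sign and satisfies $|\langle\omega_k,x_j\rangle|\le t$ with probability at least $ct$, independently of the others. So there are neurons of both signs with $|\langle\omega_k,x_j\rangle|\le t$.

Given $\omega_k$, the sum $F_k=\sum_j\sigma_j\langle\omega_k,x_j\rangle_+$ has independent, centred, uniformly subgaussian terms. Hence $|F_k|\le C\sqrt{s\ell}$.

**Step 2: crossing a single kink.** We claim that for each pair $(j,k)$ there is a vector $y\perp x_j$ with
$$\langle\omega_k,y\rangle=2t,\qquad\|y\|\le4t/\sqrt d,\qquad|\langle\omega_l,y\rangle|\le|\langle\omega_l,x_j\rangle|\quad(l\ne k).\tag{11}$$

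Let $A=\{l\ne k\ ;\ |\langle\omega_l,x_j\rangle|\le\tau\}$. Its mean size is at most $m\tau$, so Chernoff's bound gives $|A|\le d/4$.

Condition on $x_j$ and on all the numbers $\langle\omega_l,x_j\rangle$. The components of the inputs in $x_j^\perp$ remain independent standard Gaussians. Let $\Pi$ project onto the orthogonal complement of $x_j$ and of the $\omega_l$ with $l\in A$. It has rank at least $d/2$, and it is independent of the component of $\omega_k$ in $x_j^\perp$. Hence $\|\Pi\omega_k\|^2\ge d/4$.

Set $y=2t\,\Pi\omega_k/\|\Pi\omega_k\|^2$. The first two conditions in (11) hold, and $\langle\omega_l,y\rangle=0$ for $l\in A$. For $l\notin A\cup\{k\}$, the variable $\langle\omega_l,y\rangle$ is conditionally a centred Gaussian with standard deviation at most $4t/\sqrt d$. Its modulus is therefore at most $\tau<|\langle\omega_l,x_j\rangle|$. This proves the claim.

**Step 3: no certificate exists.** Suppose that $\eta(x)=\sum_lp_l\langle\omega_l,x\rangle_+$ is a certificate, with the factor $m^{-1/2}$ absorbed into $p$. By homogeneity, $|\eta(x)|\le\|x\|$ on $\mathbb R^d$.

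Fix $k$. Take $j$ with $|\langle\omega_k,x_j\rangle|\le t$, and take $y$ from (11). On the segment from $x_j-y$ to $x_j+y$, every term of $\eta$ except the $k$-th is affine. Therefore
$$\sigma_jp_k\big(2t-|\langle\omega_k,x_j\rangle|\big)=\sigma_j\big(\eta(x_j+y)+\eta(x_j-y)-2\eta(x_j)\big)\le2\sqrt{1+\|y\|^2}-2\le\frac{16t^2}d .$$
By Step 1, both values of $\sigma_j$ are available. Hence $|p_k|\le16t/d$ for every $k$, and
$$s=\sum_j\sigma_j\eta(x_j)=\sum_kp_kF_k\le\frac{Cm\,\ell^{3/2}}{d\sqrt s}.$$
For small $c$, this contradicts $m\le c\,\ell^{-3/2}s^{3/2}d$. So no certificate exists, and $\mu_0$ does not solve $(\mathcal P_0)$. ∎
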